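# Minimax Rates for Kernelised Stein Statistics of Implicit Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel Stein discrepancy (KSD) compares data with a model through the model's score function. For an implicit generative model the score must be learnt from simulations. Xu and Reinert (2022) showed that the resulting statistic, NP-KSD, has error $O_P(N^{-1/2}+B^{-1/2})$ with $N$ simulations and $B$ re-sampled coordinates, provided that the score estimator is $\sqrt N$-asymptotically normal. No score estimator is that accurate uniformly over a Hölder class.

We remove this assumption and determine the minimax rate for estimating the discrepancy from $N$ simulations and $n$ observations. The result holds for all $n$ and $N$, in every dimension, and for densities with unbounded support. The upper and lower bounds match without logarithmic factors. The rate has four terms and is attained by NP-KSD itself with a bias-corrected score estimator. In particular, we identify exactly when the rate $N^{-1/2}$ is attainable.

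## 1 Introduction

Many generative models can be simulated but have no tractable density. The KSD (Chwialkowski et al., 2016; Liu et al., 2016; Gorham and Mackey, 2017) does not apply to them directly, because it needs the score of the model. Xu and Reinert (2022) proposed to estimate uni-variate conditional scores from simulations, conditioning on a summary statistic $t$, and to average the resulting Stein operators over randomly drawn coordinates.

Their main result (Theorem 3.2 in their paper) treats the data distribution as known. It gives
$$\text{NP-KSD}_t^2-\mathrm{KSD}_t^2=O_P(N^{-1/2}+B^{-1/2})$$
if the score estimation error is asymptotically normal with covariance of order $N^{-1}$. This is essentially a parametric assumption. A first derivative of a $\beta$-Hölder density of $d$ variables cannot be estimated faster than $N^{-(\beta-1)/(2\beta+d)}$ (Stone, 1980).

Recent minimax results for KSD estimation take the score as known (Cribeiro-Ramallo et al., 2025, 2026; Gogolashvili, 2026). The last of these papers asks for the sharp size of the error caused by estimating it.

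Our starting point is that the discrepancy only involves averages of the score. Averaging removes variance but leaves bias. A good score estimator for NP-KSD should therefore have very small bias, and may be noisy at each point.

**Our contributions.** Let $d=1+\dim t$. Let $\beta>1$ and $\alpha\ge0$ be the smoothness of the generator and of the data distribution, and put $\gamma=(1-\alpha)_+$. We show that the minimax rate is

$$
\rho(n,N)=\max\Big\{n^{-\frac12},\ \ N^{-\frac{\beta-\gamma}{2\beta}},\ \ N^{-\frac{4\beta-2\gamma}{4\beta+d}},\ \ (nN)^{-\frac{\alpha+\beta-1}{2\alpha+2\beta+d}}\Big\}. \tag{1}
$$

A known data distribution corresponds to $n=\infty$. In that case the rate of Xu and Reinert holds, with no assumption on score estimation, when $\alpha\ge1$ and $\beta\ge d/4$. For all other $\alpha$ and $\beta$, no procedure achieves $N^{-1/2}$ uniformly.

Section 2 recalls NP-KSD. Section 3 states the results and discusses related work. Section 4 gives examples and Section 5 concludes. The proofs are in the appendices.

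## 2 Stein operators and kernel Stein discrepancies

We observe independent i.i.d. samples $X_1,\dots,X_n\sim p$ (the data) and $Y_1,\dots,Y_N\sim q$ (the generator) in $\mathbb R^m$. Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$ and norm $\|\cdot\|$. We assume that $x\mapsto k(x,\cdot)$ is continuously differentiable, with $\|k(x,\cdot)\|\le1$ and $\|\partial_ik(x,\cdot)\|\le M$.

**Stein operators with summary statistics.** Fix a measurable $t:\mathbb R^{m-1}\to\mathbb R^{d-1}$ and put
$$U_i(x)=\big(x^{(i)},t(x^{(-i)})\big)\in\mathbb R^d,\qquad i\in[m].$$
Let $f_i$ and $g_i$ be the densities of $U_i$ under $q$ and $p$. Under $q$, the conditional score of coordinate $i$ given the summary is $s_i=\partial_1\log f_i$. Define
$$
\xi_i(x;s)=\partial_ik(x,\cdot)+s(U_i(x))\,k(x,\cdot),\qquad 
\mu_i=\mathbb E_p\,\xi_i(X;s_i),\qquad \mu=\frac1m\sum_{i=1}^m\mu_i .
$$
The target is $\mathrm{KSD}_t=\|\mu\|$.

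**The NP-KSD statistic.** Given score estimates $\hat s_i$, draw $i_1,\dots,i_B$ independently and uniformly from $[m]$, and set
$$
\hat\mu_i=\frac1n\sum_{l=1}^n\xi_i(X_l;\hat s_i),\qquad \hat\mu=\frac1B\sum_{b=1}^B\hat\mu_{i_b},\qquad \text{NP-KSD}_t=\|\hat\mu\| .
$$
Then $\|\hat\mu\|^2$ is the V-statistic of Xu and Reinert. For $n=\infty$ we replace the average over $l$ by $\mathbb E_p$, which gives the quantity in their theorem. We write $\sigma^2=\frac1m\sum_i\|\mu_i-\mu\|^2$.

## 3 Non-parametric kernel Stein discrepancies at the minimax rate

**Which score error matters.** Define the $\mathcal H$-valued weight
$$w_i(u)=g_i(u)\,\mathbb E_p[k(X,\cdot)\mid U_i(X)=u].$$

**Proposition 3.1.** *Let the $\hat s_i$ be independent of the data and of the re-sampled indices. Then*
$$
\big(\mathbb E\|\hat\mu-\mu\|^2\big)^{1/2}\le \max_i\bigg\{\Big(\mathbb E\Big\|\int w_i(\hat s_i-s_i)\Big\|^2\Big)^{1/2}+\frac{M+(\mathbb E\int g_i\hat s_i^2)^{1/2}}{\sqrt n}\bigg\}+\frac{\sigma}{\sqrt B}.
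$$

Since $\|w_i\|\le g_i$, this recovers the rate $N^{-1/2}+B^{-1/2}$ when $n=\infty$ and $\mathbb E\int g_i(\hat s_i-s_i)^2=O(1/N)$. However, the bound can be small even when $\hat s_i$ is inconsistent.

**The model class.** We write $C^\beta$ for Hölder spaces and $H^\alpha$ for $L^2$-Sobolev spaces of scalar or $\mathcal H$-valued functions. Fix a smooth $\chi\ge0$, supported in $[-1,1]^d$, whose translates $\chi_z=\chi(\cdot-z)$, $z\in\mathbb Z^d$, sum to one. Let $Q_z=z+[-2,2]^d$ and $\langle z\rangle=1+|z|$.

For $\alpha\ge0$, $\beta>1$ and $\kappa\ge0$, let $\mathcal P$ be the set of pairs $(p,q)$ such that, for every $i$, $f_i>0$ and
$$
\|\nabla\log f_i\|_{C^{\beta-1}(Q_z)}\le M\langle z\rangle^\kappa\quad\text{for all }z\in\mathbb Z^d, \tag{A1}
$$
$$
\sum_{z\in\mathbb Z^d}\langle z\rangle^{\kappa(d+1)}\bigg\{\frac{\|\chi_zw_i\|_{H^\alpha}}{\inf_{Q_z}\sqrt{f_i}}+\sup_{Q_z}g_i\bigg\}\le M. \tag{A2}
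$$

Condition (A1) allows scores of polynomial growth. Condition (A2) gives the data distribution $\alpha$ derivatives and limits its mass in regions that the generator rarely visits.

**Estimating the Stein operator.** The algorithm below uses a local estimator on the cube $[-\frac12,\frac12]^d$, constructed in Appendix A. That estimator expands the log-density to third order around a pilot estimate. It then estimates selected frequency components of the expansion without bias.

> **Algorithm 1: Bias-corrected conditional score estimation** (coordinate $i$)
>
> If $n=\infty$, use any finite $n'$ with $\rho(n',N)=\rho(\infty,N)$ in place of $n$ below.
>
> 1. For $c=(z,z')\in\mathbb Z^d\times\mathbb Z^d$, set $r_z=\langle z\rangle^{-\kappa}$, $\ y_c(u)=u/r_z-z'/4$ and $\pi_c(u)=\chi_z(u)\chi(4y_c(u))$. Keep those $c$ with $\pi_c\not\equiv0$.
> 2. Collect the points $y_c(U_i(Y_l))$, $l\in[N]$, that lie in $[-\frac12,\frac12]^d$. Let $N_c$ be their number.
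> 3. Apply the estimator of Lemma A.1 to these points, with parameter $n_c=\max\{1,\,n(N_c\vee1)/N\}$. Call the result $\hat s_c$.
>
> **Output:** $\hat s_i(u)=\sum_c\pi_c(u)\,r_z^{-1}\,\hat s_c(y_c(u))$.

**Theorem 3.2.** *There is a constant $C=C(\alpha,\beta,\kappa,d,M)$ such that, for all $(p,q)\in\mathcal P$, all $n\in\mathbb N\cup\{\infty\}$ and all $N,B\ge1$, Algorithm 1 gives*
$$
\big(\mathbb E\|\hat\mu-\mu\|^2\big)^{1/2}\le R:=C\rho(n,N)+\sigma B^{-1/2}.
$$
*Consequently*
$$
\mathbb E\big|\text{NP-KSD}_t-\mathrm{KSD}_t\big|^2\le R^2,\qquad 
\mathbb E\big|\text{NP-KSD}_t^2-\mathrm{KSD}_t^2\big|\le 2\,\mathrm{KSD}_t\,R+R^2 .
$$
*Both $\sigma$ and $\mathrm{KSD}_t$ are at most $C$. If each coordinate is used exactly once, the term $\sigma B^{-1/2}$ is absent.*

Suppose that each coordinate operator satisfies the Stein identity under $p$, as when $p=q$ and $t$ is the identity. Then all $\mu_i$ vanish, and $\mathbb E\,\text{NP-KSD}_t^2\le C^2\rho^2$ for every $B\ge1$.

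The rate $\rho$ cannot be improved by any procedure.

**Theorem 3.3.** *Let $k$ be a Gaussian kernel, let $t$ be linear and onto, let $\kappa\ge1$, and let $M$ be sufficiently large. There is $c_0>0$ such that, for all $n\in\mathbb N\cup\{\infty\}$, $N\ge1$ and $j\in\{1,2\}$,*
$$
\inf_{\hat T}\ \sup_{(p,q)\in\mathcal P}\ \mathbb P\big(|\hat T-\mathrm{KSD}_t^{\,j}|\ge c_0\,\rho(n,N)\big)\ge\tfrac14 .
$$
*The infimum is over all functions of the two samples. For $n=\infty$, $\hat T$ may use $p$.*

The theorem covers both summaries used by Xu and Reinert, the identity and the mean. Comparing the exponents in (1) gives the following thresholds.

**Corollary 3.4.** *In the setting of Theorem 3.3:*

1. *For $n=\infty$, the minimax rate is $N^{-1/2}$ if and only if $\alpha\ge1$ and $\beta\ge d/4$.*
2. *The minimax rate is $n^{-1/2}+N^{-1/2}$ for all $n,N$ if and only if, in addition, $\alpha+\beta\ge2+d/2$.*

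**Related works.** For a known score, Cribeiro-Ramallo et al. (2025, 2026) prove the lower bound $n^{-1/2}$, and Gogolashvili (2026) identifies the spectral constant. Huang and Niu (2025) treat parametric scores fitted by asymptotically linear estimators.

Our methods come from the estimation of integral functionals. For $\alpha\ge1$, the third term of (1) is the classical rate of Bickel and Ritov (1988) and Birgé and Massart (1995). For $\alpha=\beta$ and $n=N$, the fourth term is the rate for a Sobolev inner product of order $\frac12$ (Singh et al., 2018). Krishnamurthy et al. (2014) and Berrett and Samworth (2023) study two-sample functionals without derivatives. The present problem combines a derivative, a non-linearity, an unknown and possibly rough weight, and unrelated sample sizes.

We borrow several ideas:

- Expansion around a pilot is due to Birgé and Massart (1995) and Laurent (1996).
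- The cubic term and its truncation across scales go back to Kerkyacharian and Picard (1996) and Robins et al. (2008).
- Our grouping of frequencies is a paraproduct decomposition (Bony, 1981).
- Designing an estimator to be plugged into functionals follows Bickel and Ritov (2003) and Newey and Robins (2018).
- The lower bound uses random signs as in Birgé and Massart (1995), and correlated signs as in Robins et al. (2009).

## 4 Examples

**Gaussian mixtures.** Let $k$ be Gaussian and $t$ linear and onto. Let $q$ be a finite Gaussian mixture with common covariance $\Sigma\succ0$. Let $p$ be a finite Gaussian mixture whose covariances $\Sigma'$ satisfy $0\prec\Sigma'\prec2\Sigma$.

Then $\log f_i$ is a quadratic plus a log-sum-exp of affine functions, so (A1) holds with $\kappa=1$. Each derivative of $w_i$ is bounded by a polynomial times $g_i$, and $g_i/\sqrt{f_i}$ has Gaussian decay, so (A2) holds. Hence $(p,q)\in\mathcal P$ for any $\alpha$ and $\beta$, once $M$ is large enough.

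**Finite smoothness.** The table lists the exponent $a$ in the rate $N^{-a}$ for $\beta=2$.

| $\alpha$ | $d$ | Score at a point | $\mathrm{KSD}_t$, $n=\infty$ | $\mathrm{KSD}_t$, $n=N$ |
|---|---|---|---|---|
| 1 | 2 | 1/6 | 1/2 | 1/2 |
| 0 | 2 | 1/6 | 1/4 | 1/4 |
| 9 | 16 | 1/20 | 1/3 | 1/3 |
| 1 | 8 | 1/12 | 1/2 | 2/7 |

For $n=N$, the last three rows are governed by the second, third and fourth terms of (1), respectively. For a uni-variate summary we have $d=2$, so the condition $\beta\ge d/4$ holds automatically, whatever the dimension $m$.

## 5 Conclusion and future directions

NP-KSD can converge much faster than any estimator of the score on which it is based, and (1) is the best possible rate.

Some limitations remain. The guarantee is for Algorithm 1, which is tuned using the parameters of $\mathcal P$. We do not address adaptation or computational cost. The lower bound is proved for Gaussian kernels and linear summaries, and it concerns estimation of the discrepancy. Optimal separation rates for the associated test are a separate question.

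## A Score estimation on a cube

Throughout the appendices, $\lesssim$ hides constants that do not depend on $n$, $N$, $B$ or on the distributions in the class. We put
$$\delta=\alpha+\beta-1>0,\qquad D=1+\frac d2,\qquad \theta=1-\frac\gamma\beta=\frac{\delta}{\delta+\gamma}.$$
Let $Q=[-\frac12,\frac12]^d$, $Q'=[-\frac38,\frac38]^d$ and $Q''=[-\frac14,\frac14]^d$.

**Lemma A.1.** *Suppose we observe $N\ge0$ i.i.d. points from a density $f$ on $Q$ with $\|\log f\|_{C^\beta(Q)}\le M'$, and let $s=\partial_1\log f$. For each real $n\ge1$ there is a bounded estimator $\hat s$ such that, with $\rho=\rho(n,N\vee1)$,*
$$
\mathbb E\Big\|\int w(\hat s-s)\Big\|^2\lesssim\rho^2\|w\|_{H^\alpha}^2
\qquad\text{and}\qquad 
\mathbb E\int_{Q''}(\hat s-s)^2\lesssim n\rho^2
$$
*for every $\mathcal H$-valued $w\in H^\alpha$ supported in $Q''$.*

By expanding $w$ in an orthonormal basis of $\mathcal H$, it suffices to treat scalar $w$. For $N\le3$ we have $\rho\gtrsim1$ and take $\hat s=0$. Assume from now on that $N\ge4$.

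We identify $Q$ with the torus $\mathbb T^d$. For functions supported in $Q''$, the periodic and Euclidean Sobolev norms are equivalent.

Put $L_*=\rho^{-1/(2\beta-\gamma)}\ge1$. The four terms of (1) give, in order,
$$
n^{-1/2}\le\rho,\qquad N^{-\theta/2}\le\rho,\qquad L_*^{\gamma+d/2}\le N\rho,\qquad (nN)^{-1/2}\le\rho^{1+D/\delta}. \tag{2}
$$

### A.1 Step 1: The pilot

Split the sample into four parts of size $\lfloor N/4\rfloor$, numbered $0,1,2,3$.

From part 0, form a kernel density estimator with bandwidth $(\log N/N)^{1/(2\beta+d)}$ and a smooth kernel of order $\lceil\beta\rceil$ supported in $[-\frac18,\frac18]^d$. Its sup-norm error on $Q'$ is $O((\log N/N)^{\beta/(2\beta+d)})$ in $L^8(\mathbb P)$ (Giné and Nickl, 2016, Section 5.1).

Fix a finite sup-norm $N^{-1}$-net of the admissible densities, consisting of admissible densities. Let $\tilde f$ be its element closest to the kernel estimator on $Q'$. By the triangle inequality, $\tilde f$ satisfies the same error bound.

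Fix a smooth $\eta$ supported in $Q'$, with $0\le\eta\le1$ and $\eta=1$ on $Q''$. Set $v=\eta(f/\tilde f-1)$. Then $\|v\|_{C^\beta(\mathbb T^d)}\lesssim1$ and $1+v\ge e^{-2M'}$. On $Q''$,
$$
s=\partial_1\log\tilde f+\partial_1\Big(v-\frac{v^2}2+\frac{v^3}3\Big)+\partial_1G,\qquad G=\log(1+v)-v+\frac{v^2}2-\frac{v^3}3. \tag{3}
$$

Let $\epsilon=\|v\|_\infty$. Interpolation gives $\|\nabla v\|_\infty\lesssim\epsilon^{1-1/\beta}$. We have $|G|\lesssim\epsilon^4$ and $\nabla G=-v^3\nabla v/(1+v)$. Hence $\|\partial_1G\|_2\lesssim1$, and interpolation between $L^2$ and $H^1$ gives
$$\|\partial_1G\|_{H^{-\alpha}}\lesssim\|G\|_{H^\gamma}\lesssim\epsilon^{4-\gamma/\beta}.$$
Since $\frac{4\beta-\gamma}{2\beta+d}>\frac{4\beta-2\gamma}{4\beta+d}$, it follows that
$$
\mathbb E\|\partial_1G\|_{H^{-\alpha}}^2+n^{-1}\,\mathbb E\|\partial_1G\|_2^2\lesssim\rho^2. \tag{4}
$$

We now condition on part 0. All the bounds that follow are uniform in $\tilde f$.

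### A.2 Step 2: The estimator

For $a=1,2,3$, define the signed measure
$$
\hat v_a=\frac1{\lfloor N/4\rfloor}\sum_{Y\in\text{part }a}\frac{\eta(Y)}{\tilde f(Y)}\,\mathrm{Dirac}_Y-\eta(y)\,dy .
$$
These measures are independent and unbiased for $v$. For continuous $\phi$,
$$
\mathbb E|\langle\phi,\hat v_a-v\rangle|^2\lesssim N^{-1}\|\phi\|_2^2. \tag{5}
$$

For $j\ge0$ let $P_j$ be the Fourier multiplier $\varphi(2^{-j}\omega)$, where $\varphi$ is smooth and even, equals one for $|\omega|\le1$, and vanishes for $|\omega|\ge2$. Put $\Delta_0=P_0$, $\Delta_j=P_j-P_{j-1}$ and $R_j=I-P_j$. These operators are uniformly bounded on $L^2$ and $L^\infty$. The standard Littlewood–Paley bounds are
$$\|\Delta_jv\|_\infty+\|R_jv\|_\infty\lesssim2^{-j\beta},\qquad \|\nabla\Delta_jv\|_\infty+\|\nabla R_jv\|_\infty\lesssim2^{j(1-\beta)}.$$

Expand $v=\sum_j\Delta_jv$ and order the indices in each product. This writes $v-v^2/2+v^3/3$ as the sum of the following *blocks* $F$, each with a label $(L,L')$.

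| Block $F$ | Range | Label |
|---|---|---|
| $v$ | | $(1,1)$ |
| $-\frac12(\Delta_j+2R_j)v\cdot\Delta_jv$ | $j\ge0$ | $(2^j,1)$ |
| $(\Delta_j+2R_j)v\cdot\Delta_jv\cdot\Delta_lv$ | $j>l\ge0$ | $(2^j,2^l)$ |
| $(\frac13\Delta_j+R_j)v\cdot\Delta_jv\cdot\Delta_jv$ | $j\ge0$ | $(2^j,2^j)$ |

At most three blocks share a label. For each block put
$$
A=(LL')^{-\beta},\qquad V=\nu(L)\nu(L'),\qquad\text{where }\ \nu(x)=x^{-\beta}+x^{d/2}N^{-1/2}.
$$
Note that $1\le\nu(1)\le2$. We have $\|F\|_\infty\lesssim L^{-\beta}A$ and $\|F\|_{C^1}\lesssim A$. Since $\sum A\lesssim1$, the series of blocks converges in $C^1$.

Let $\hat F$ be obtained from $F$ by replacing $v$ in the $a$-th factor with $\hat v_a$. It is a finite signed measure and is unbiased for $F$.

Call a block *kept* if $L^3L'\le L_*^3$. Kept blocks satisfy
$$L'\le L\le L_*,\qquad LL'\le L_*^{3/2}, \tag{6}$$
and there are $O(\log^2(e/\rho))$ of them.

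Let $\Pi_\Lambda$ be the projection onto the frequencies $|\omega|<\Lambda$, so that $\partial_1\Pi_\Lambda=0$ for $\Lambda\le1$. The estimator is
$$
\hat s=\partial_1\log\tilde f+\sum_{F\text{ kept}}\partial_1\Pi_{\Lambda_F}\hat F,
$$
where the deterministic cut-offs $\Lambda_F$ are specified in Step 4.

### A.3 Step 3: The error of one block

For a random function $Z$ on $\mathbb T^d$, define the norm
$$
[Z]=\sup_{\|w\|_{H^\alpha}\le1}\big(\mathbb E\langle w,Z\rangle^2\big)^{1/2}+n^{-1/2}\big(\mathbb E\|Z\|_2^2\big)^{1/2}.
$$
By (3) and (4), the lemma follows once we show that
$$
\sum_{F\text{ kept}}\big[\partial_1(\Pi_{\Lambda_F}\hat F-F)\big]+\sum_{F\text{ not kept}}[\partial_1F]\lesssim\rho. \tag{7}
$$

**Stochastic error.** For every trigonometric polynomial $\phi$,
$$
\mathbb E|\langle\phi,\hat F-F\rangle|^2\lesssim N^{-1}V^2\|\phi\|_2^2. \tag{8}
$$
To see this for a block $F=F_1F_2F_3$, write
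$$\hat F-F=(\hat F_1-F_1)\hat F_2\hat F_3+F_1(\hat F_2-F_2)\hat F_3+F_1F_2(\hat F_3-F_3).$$
In each term, condition on the other two parts of the sample, move the $L^2$-bounded multiplier onto the test function, and apply (5). It remains to bound the pointwise second moments of the other two factors, which are independent.

Applying (5) to the convolution kernels of the $\Delta_j$ gives $\mathbb E\hat F_2(y)^2\lesssim\nu(L)^2$ and $\mathbb E\hat F_3(y)^2\lesssim\nu(L')^2$. Also $\|F_1\|_\infty+\|F_2\|_\infty\lesssim L^{-\beta}\le\min\{\nu(L),\nu(L')\}$. This proves (8). Blocks with fewer factors are treated in the same way.

Apply (8) with $\phi=\partial_1\Pi_\Lambda w$, for which $\|\phi\|_2\lesssim\Lambda^\gamma\|w\|_{H^\alpha}$. Apply it also to each Fourier mode $0<|\omega|<\Lambda$ and use Parseval's identity. Together these give
$$
\big[\partial_1\Pi_\Lambda(\hat F-F)\big]\lesssim\Lambda^\gamma N^{-1/2}V+\Lambda^D(nN)^{-1/2}V. \tag{9}
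$$

**Bias.** The $L^2$ part of $[\partial_1(I-\Pi_\Lambda)F]$ is $O(n^{-1/2}A)$ for every $\Lambda$. Its sum over all blocks is $O(\rho)$. It remains to consider
$$b(\Lambda)=\|\partial_1(I-\Pi_\Lambda)F\|_{H^{-\alpha}}.$$
For $x\ge1$ we have
$$\|(I-\Pi_x)F\|_2\lesssim(x\vee L)^{-\beta}A.$$
For $x\le16L$ this follows from the sup-norm bound on $F$. For $x>16L$, choose $2^i\in(x/8,x/4]$. The product of the factors other than $F_1$ has spectrum in $|\omega|\le4L$. So $F_1$ may be replaced by $R_iF_1$, whose sup norm is $O(x^{-\beta})$.

On frequencies $|\omega|\asymp x$, the derivative and the $H^{-\alpha}$ norm contribute the factor $x^{1-\alpha}$. We obtain
$$
b(\Lambda)\lesssim\Lambda^{-\delta}A\ \ (\Lambda>0),\qquad 
b(1)\lesssim L^{\gamma-\beta}A,\qquad 
b(\Lambda)\lesssim\Lambda^{1-\alpha}L^{-\beta}A\ \ (\alpha\ge1,\ \Lambda\ge1). \tag{10}
$$
The first bound is a sum over dyadic shells. The second bounds the factor by $L^\gamma$ below frequency $L$, and uses the first bound above $L$. The third bounds the factor by $\Lambda^{1-\alpha}$.

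### A.4 Step 4: Summing over the blocks

**Blocks that are not kept.** These have $L>L_*L'^{-1/3}$. By the second bound in (10), they contribute at most a constant times
$$
\sum_{L'}L'^{-\beta}\sum_{L>L_*L'^{-1/3}}L^{\gamma-2\beta}\lesssim\rho\sum_{L'}L'^{-(\beta+\gamma)/3}\lesssim\rho .
$$

For a kept block we must bound $b(\Lambda)$ plus the right side of (9). Put
$$E=A^{1-\theta}(N^{-1/2}V)^\theta .$$

**Case 1: $\delta\le2\beta$ or $L\le L_*^{1/2}$.** Take
$$
\Lambda_F=\min\Big\{\big(AN^{1/2}/V\big)^{1/(\delta+\gamma)},\ \big(A(nN)^{1/2}/V\big)^{1/(\delta+D)}\Big\}.
$$
By (9), the first bound in (10) and the last bound in (2), the error is at most a constant times
$$E+\rho\,(A^DV^\delta)^{1/(\delta+D)}.$$
By (2), $L_*^{d/2}\le N$. Hence $\nu(x)\le2x^{d/4}$ for $1\le x\le L_*$, and $\nu(x)\le2$ for $1\le x\le L_*^{1/2}$.

If $\delta\le2\beta$, the first of these gives $V^\delta\lesssim A^{-d/2}$. If $L\le L_*^{1/2}$, the second gives $V\lesssim1$. In both situations $A^DV^\delta\lesssim A$. So the terms other than $E$ sum to $O(\rho)$.

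**Case 2: $\delta>2\beta$ and $L>L_*^{1/2}$.** Here $\alpha-1>\delta/2$, so $\gamma=0$, $\theta=1$ and $L_*^{-2\beta}=\rho<1$. The first term in (9) equals $E$.

Write $L=L_*^x$ and $L'=L_*^y$. By (6), $\frac12<x\le1$, $0\le y\le1$ and $x+y\le\frac32$. Take
$$
\tau=(2-2x-y)_+\in[0,1],\qquad \Lambda_F=\rho^{-\tau/\delta-1/(8D)} .
$$
The third bound in (10) gives
$$b(\Lambda_F)\lesssim\Lambda_F^{-\delta/2}\rho^{x+y/2}\le\rho^{1+\delta/(16D)}.$$

A weighted geometric mean of the first and last bounds in (2) gives $n^{-1/2}\le\rho^{1+\tau D/\delta}N^{\tau/2}$. From $L_*^{d/2}\le N\rho$ we get $\nu(L)\le2\rho^{1/4}N^{x-1/2}$ and $\nu(L')\le2N^{(y-1/2)_+}$. Therefore
$$
\Lambda_F^D(nN)^{-1/2}V\lesssim\rho^{9/8}\,N^{\tau/2+x-1+(y-1/2)_+}.
$$
If $\tau>0$, the exponent of $N$ is $-y/2+(y-\frac12)_+\le0$. If $\tau=0$, it is $\max\{x-1,\,x+y-\frac32\}\le0$. Since there are $O(\log^2(e/\rho))$ kept blocks, the terms other than $E$ again sum to $O(\rho)$.

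**The sum of the terms $E$.** Let $\zeta=N^{-\theta/2}\le\rho$ and $h=\max\{\theta d/2-\gamma,\ 2\beta-\gamma\}>0$. Since $A^{1-\theta}=(LL')^{-\gamma}$ and $\gamma+\beta\theta=\beta$,
$$E\le\zeta\,(L^{-\beta}+\zeta L^h)(L'^{-\beta}+\zeta L'^h).$$

We claim that $\zeta^2L_*^h\le\rho$. If $h=2\beta-\gamma$, this reads $\zeta^2/\rho\le\rho$. Otherwise, the third bound in (2) and the identity $(1+\theta)\gamma=(1-\theta)(2\beta-\gamma)$ give
$$N^{-\theta}L_*^{\theta d/2-\gamma}\le\rho^\theta L_*^{-(1+\theta)\gamma}=\rho.$$
Using (6), we conclude that
$$
\sum_{F\text{ kept}}E\lesssim\zeta+\zeta^2L_*^h+(\zeta^2L_*^h)^{3/2}\log^2(e/\rho)\lesssim\rho .
$$
This proves (7), and with it Lemma A.1. $\square$

## B Proofs of the upper bounds

### B.1 Proof of Proposition 3.1

Write
$$\hat\mu-\mu=\frac1B\sum_b(\hat\mu_{i_b}-\mu_{i_b})+\frac1B\sum_b(\mu_{i_b}-\mu).$$
The second average has independent centred terms, so its second moment is $\sigma^2/B$. It vanishes if each coordinate is used once. Conditionally on the indices, Minkowski's inequality bounds the $L^2(\mathbb P)$ norm of the first average by $\max_i(\mathbb E\|\hat\mu_i-\mu_i\|^2)^{1/2}$. Finally,
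$$
\hat\mu_i-\mu_i=\int w_i(\hat s_i-s_i)+\frac1n\sum_l\big\{\xi_i(X_l;\hat s_i)-\mathbb E_p\,\xi_i(X;\hat s_i)\big\}.
$$
Given $\hat s_i$, the summands are independent and centred, and $\|\xi_i(x;\hat s_i)\|\le M+|\hat s_i(U_i(x))|$. The claim follows. $\square$

### B.2 Proof of Theorem 3.2

Fix $i$ and drop it from the notation. By the convention in Algorithm 1, we may assume that the value of $n$ used for tuning is finite. Write $\rho=\rho(n,N)$.

By (A1) and (A2), $\int gs^2\lesssim1$. This bounds $\|\mu_i\|$, and hence $\sigma$ and $\mathrm{KSD}_t$. By Proposition 3.1, it suffices to prove that
$$
\mathbb E\Big\|\int w(\hat s-s)\Big\|^2\lesssim\rho^2,\qquad \mathbb E\int g(\hat s-s)^2\lesssim n\rho^2. \tag{11}
$$

**Reduction to cubes.** The functions $\pi_c$ form a partition of unity. For each $z$ there are $O(r_z^{-d})$ indices $c=(z,z')$, and each cube $K_c=y_c^{-1}(Q)$ lies in $Q_z$. Only finitely many $\hat s_c$ are non-zero.

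Given $N_c$, the points in step 2 of Algorithm 1 are i.i.d. from a density $f_c$ on $Q$. Its score $s_c$ satisfies $s=r_z^{-1}s_c\circ y_c$ on $K_c$. By (A1), $\|\nabla\log f_c\|_{C^{\beta-1}(Q)}\le M$. Since $f_c$ integrates to one on a cube of volume one, $\log f_c$ has a zero. Hence $\|\log f_c\|_{C^\beta(Q)}\le M'$ for a constant $M'=M'(M,\beta,d)$.

Lemma A.1 therefore applies conditionally on $N_c$, with rate $\rho_c=\rho(n_c,N_c\vee1)$.

**Comparison of rates.** Capping the last exponent in (1) at $\frac14$ does not change $\rho$, because $(nN)^{-1/4}\le\max\{n^{-1/2},N^{-1/2}\}$. The other exponents are at most $\frac12$. With $x_c=(N_c\vee1)/N\le1$, this gives
$$
\rho_c^2\le\rho^2/x_c,\qquad n_c\rho_c^2\le n\rho^2. \tag{12}
$$
When $n_c=1$, the second inequality follows from $\rho_c^2\le1\le n\rho^2$. Since $N_c$ is binomial,
$$
\mathbb E\,x_c^{-1}\le2N\,\mathbb E\frac1{N_c+1}\le\frac2{\int_{K_c}f}\le\frac{2r_z^{-d}}{\inf_{Q_z}f}. \tag{13}
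$$

**The first bound in (11).** The function $w_c=(\pi_cw)\circ y_c^{-1}$ is supported in $Q''$. As $r_z\le1$ and $\alpha\ge0$, we have $\|w_c\|_{H^\alpha}\lesssim r_z^{-d/2}\|\chi_zw\|_{H^\alpha}$. Moreover,
$$\int w(\hat s-s)=\sum_cr_z^{d-1}\int w_c(\hat s_c-s_c).$$
Minkowski's inequality, Lemma A.1, (12), (13) and (A2) give
$$
\Big(\mathbb E\Big\|\int w(\hat s-s)\Big\|^2\Big)^{1/2}\lesssim\rho\sum_zr_z^{-d-1}\frac{\|\chi_zw\|_{H^\alpha}}{\inf_{Q_z}\sqrt f}\le M\rho .
$$

**The second bound in (11).** Jensen's inequality for the weights $\pi_c$, Lemma A.1, (12) and (A2) give
$$
\mathbb E\int g(\hat s-s)^2\le\sum_cr_z^{d-2}\sup_{Q_z}g\ \,\mathbb E\int_{Q''}(\hat s_c-s_c)^2\lesssim n\rho^2\sum_zr_z^{-2}\sup_{Q_z}g\lesssim n\rho^2 .
$$

This proves the bound on $\hat\mu-\mu$. The remaining claims follow from $\big|\|\hat\mu\|-\|\mu\|\big|\le\|\hat\mu-\mu\|$ and $\big|\|\hat\mu\|^2-\|\mu\|^2\big|\le2\|\mu\|\|\hat\mu-\mu\|+\|\hat\mu-\mu\|^2$. $\square$

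## C Proof of the lower bound

We prove Theorem 3.3. For each term $r$ of (1) we construct two priors on $\mathcal P$ with the following properties:

- The induced laws of the observations are within $\frac14$ in total variation.
- With probability at least $\frac78$ under the respective priors, $\mathrm{KSD}_t^2$ lies in two sets at distance $\gtrsim r$.

Every test between the priors then has error probabilities summing to at least $\frac34$. So every estimator errs by $\gtrsim r$ with probability at least $\frac14$ at some point of $\mathcal P$. Since $\mathrm{KSD}_t$ is bounded on $\mathcal P$, the same separation holds for $\mathrm{KSD}_t$.

Write $\mu(p,q)$ for $\mu$. Let $q_0=\mathcal N(0,I)$, $p_0=\mathcal N(-\mathbf 1,I)$ and $\mu_0=\mathbb E_{p_0}k(X,\cdot)$. Note that $\mu_0$ is a positive function.

### C.1 The parametric terms

Take $q=\mathcal N(h\mathbf1,I)$ and $p=\mathcal N((h'-1)\mathbf1,I)$ with $|h|,|h'|\le\frac14$. These pairs lie in $\mathcal P$ by Section 4. The coordinates are independent under $q$, so $s_i(U_i(x))=h-x^{(i)}$. Integration by parts gives
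$$\mu(p,q)=(1+h-h')\,\mathbb E_pk(X,\cdot).$$
In particular $\mu(p_0,q_0)=\mu_0$, and translation invariance of $k$ gives $\mathrm{KSD}_t=(1+h-h')\|\mu_0\|$.

Compare $(h,h')=(0,0)$ with $(\varepsilon N^{-1/2},0)$ and, for finite $n$, with $(0,\varepsilon n^{-1/2})$. The Kullback–Leibler divergence is $m\varepsilon^2/2$ in both cases. For small $\varepsilon$, Pinsker's inequality gives the lower bounds $N^{-1/2}$ and $n^{-1/2}$.

### C.2 A family of perturbations

Each $U_i$ is linear and onto. Let $U=U_1$, and let $f_0,g_0,w_0$ denote $f_1,g_1,w_1$ at $(p_0,q_0)$. Put
$$\mathcal I=\{i:\ker U_i=\ker U\},\qquad \mathbf a=U\sum_{i\in\mathcal I}e_i .$$
The first coordinate of $\mathbf a$ is one, so $\mathbf a\ne0$. For $i\notin\mathcal I$, choose $h_i\in\ker U_i$ with $Uh_i\ne0$. This is possible because the two kernels are distinct and have equal dimension.

Fix an integer $J>\alpha+2\beta+2$ and a non-zero $\psi_0\in C_c^\infty((0,1)^d)$. Set
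$$\psi=\partial_{\mathbf a}^J\prod_{i\notin\mathcal I}\partial_{Uh_i}^J\,\psi_0 .$$
A directional derivative of a non-zero compactly supported function is non-zero. So none of $\psi$, $\partial_{\mathbf a}\psi$ and $\partial_{\mathbf a}(\psi^2)$ vanishes identically.

The function $W=\langle\mu_0,w_0\rangle$ is smooth, positive, and tends to zero at infinity. Hence $\partial_{\mathbf a}W>0$ on some closed cube. For large $L$, place in this cube $\asymp L^d$ disjoint cubes $u_c+(0,1/L)^d$. For signs $\lambda_c,\lambda_c'$ and $\phi\in\{0,\ \partial_{\mathbf a}\psi,\ -\partial_{\mathbf a}(\psi^2)\}$, define
$$
\Psi=\frac{\varepsilon L^{-\beta}}{f_0}\sum_c\lambda_c\,\psi(L(\cdot-u_c)),\qquad 
\Phi=\frac{\varepsilon L^{-\alpha}}{g_0}\sum_c\lambda'_c\,\phi(L(\cdot-u_c)),
$$
$$q=q_0\,(1+\Psi\circ U),\qquad p=p_0\,(1+\Phi\circ U).$$
For small $\varepsilon$ we have $|\Phi|,|\Psi|\le\frac12$. Since $\int\psi=\int\phi=0$, both $p$ and $q$ are densities.

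We fix $\varepsilon$ first and then let $L$ be large. In each application below, bounded $L$ forces bounded $N$, and then Section C.1 already gives the claim.

**Membership in $\mathcal P$.** Let $f_{0,i},g_{0,i}$ be the unperturbed densities of $U_i$. Under $q_0$ or $p_0$, the conditional law of $X$ given $U_i=u$ is that of a vector $X_u$, equal to an affine function of $u$ plus a standard Gaussian vector in $\ker U_i$. Using the respective conditional laws,
$$
f_i(u)=f_{0,i}(u)\{1+\mathbb E\Psi(UX_u)\},\qquad w_i(u)=g_{0,i}(u)\,\mathbb E\big[(1+\Phi(UX_u))k(X_u,\cdot)\big].
$$
Since $\|\Psi\|_{C^\beta}\lesssim1$, condition (A1) holds.

On $Q_z$, the part of $w_i$ that contains $\Phi$ has $C^j$ norm $\lesssim L^{j-\alpha}\langle z\rangle^j\sup_{Q_z}g_{0,i}$ for each integer $j\ge0$. Interpolating between $L^2$ and $H^j$ for some $j>\alpha$ gives
$$\|\chi_zw_i\|_{H^\alpha}\lesssim\langle z\rangle^j\sup_{Q_z}g_{0,i}.$$
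Also $f_i\ge f_{0,i}/2$ and $g_i\le2g_{0,i}$, where $f_{0,i}$ and $g_{0,i}$ are Gaussian with the same covariance. So (A2) holds, uniformly in $L$ and the signs.

**Expansion of the embedding.** For $i\in\mathcal I$, the map $U$ is a linear function of $U_i$, and
$$s_i(U_ix)=-x^{(i)}+\big(\partial_{Ue_i}\log(1+\Psi)\big)(Ux).$$
For $i\notin\mathcal I$, integrate by parts $J$ times along $h_i$ in the Gaussian expectation. This shows that $\mathbb E\Psi(UX_u)$ and its gradient are $O(L^{1-J})$, uniformly in $u$. So $s_i(U_ix)=-x^{(i)}+O(L^{1-J})$. Hence
$$
\mu(p,q)=\mu(p,q_0)+\tfrac1m(T_0+T_1)+O(L^{1-J}), \tag{14}
$$
where
$$
T_0=\int w_0\,\partial_{\mathbf a}\log(1+\Psi)=-\int(\partial_{\mathbf a}w_0)\log(1+\Psi),\qquad T_1=\int w_0\,\Phi\,\partial_{\mathbf a}\log(1+\Psi).
$$

The difference $\mu(p,q_0)-\mu_0$ is the integral of $\Phi$ against a fixed smooth function. By integration by parts, it is $O(L^{-1})$ for each choice of $\phi$, and $O(L^{-J})$ for $\phi=\partial_{\mathbf a}\psi$. In the same way, $\int(\partial_{\mathbf a}w_0)\Psi=O(L^{-J})$. Taylor expansion now gives
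$$
T_0=S_0+o(L^{-2\beta}),\qquad T_1=S_1+S_2+O(L^{-\delta-2\beta}), \tag{15}
$$
with
$$
S_0=\frac12\int(\partial_{\mathbf a}w_0)\Psi^2,\qquad S_1=\int w_0\,\Phi\,\partial_{\mathbf a}\Psi,\qquad S_2=-\frac12\int w_0\,\Phi\,\partial_{\mathbf a}(\Psi^2).
$$
These have norms $O(L^{-2\beta})$, $O(L^{-\delta})$ and $O(L^{-\delta-\beta})$, respectively. Moreover, $S_1=\sum_c\lambda_c\lambda_c'S_{1,c}$ with deterministic $S_{1,c}$ of norm $O(L^{-\delta-d})$.

Say that $S\in\mathcal H$ *has size* $r$ if $\|S\|\lesssim r$ and $\langle\mu_0,S\rangle\gtrsim r$. In $S_1$ and $S_2$, the leading term arises when the derivative falls on the bumps. Since $W>0$ and $\partial_{\mathbf a}W>0$ on the chosen cube:

1. $S_0$ has size $L^{-2\beta}$.
2. $S_1$ has size $L^{-\delta}$ if $\phi=\partial_{\mathbf a}\psi$ and $\lambda=\lambda'$.
3. $S_2$ has size $L^{-\delta-\beta}$ if $\phi=-\partial_{\mathbf a}(\psi^2)$ and $\lambda'\equiv1$.

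Finally, if $\bar\mu\to\mu_0$ and $S$ has size $r\to0$, then for large $L$
$$
\pm\big(\|\bar\mu\pm S+o(r)\|^2-\|\bar\mu\|^2\big)\gtrsim r. \tag{16}
$$

### C.3 The second term of the rate

For $\alpha\ge1$ this term is $N^{-1/2}$, so let $\alpha<1$. Then $\delta=\beta-\gamma<\beta$.

Take $L=N^{1/(2\beta)}$, $\phi=\partial_{\mathbf a}\psi$ and $\lambda=\lambda'\equiv1$. Compare $(p,q_0)$ with $(p,q)$. By (14)–(16) and statement 2, the values of $\mathrm{KSD}_t^2$ differ by $\gtrsim L^{-\delta}=N^{-(\beta-\gamma)/(2\beta)}$.

The data distribution is the same under both hypotheses, and
$$\mathrm{KL}(q^{\otimes N}\|q_0^{\otimes N})\le N\int f_0\Psi^2\lesssim\varepsilon^2.$$

### C.4 The third term of the rate

If $d\le4\beta$, this term is at most the second one, so let $d>4\beta$.

Take $L=N^{2/(4\beta+d)}$ and $\lambda'\equiv1$. Compare $(p,q_0)$ with the prior on $(p,q)$ under which the $\lambda_c$ are independent uniform signs.

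- For $\alpha\ge1$, take $\phi=0$. Then $T_0+T_1=S_0+o(L^{-2\beta})$.
- For $\alpha<1$, take $\phi=-\partial_{\mathbf a}(\psi^2)$. Then $S_1=O_P(L^{-\delta-d/2})$ and $T_0=O(L^{-2\beta})$. Both are negligible beside $S_2$, which has size $L^{-\delta-\beta}=L^{\gamma-2\beta}$.

In both cases, (16) gives separation $\gtrsim L^{\gamma-2\beta}=N^{-(4\beta-2\gamma)/(4\beta+d)}$ with probability tending to one.

The data distribution is again common to both hypotheses. Let $a_c\lesssim\varepsilon^2L^{-2\beta-d}$ be the integral of $f_0\Psi^2$ over cube $c$. Under $q_0^{\otimes N}$, the second moment of the likelihood ratio of the mixture is
$$
\mathbb E_\lambda\Big(1+\sum_c\lambda_ca_c\Big)^N\le\prod_c\cosh(Na_c)\le\exp\big(C\varepsilon^4N^2L^{-4\beta-d}\big)=e^{C\varepsilon^4}.
$$
So the total variation distance is at most $\frac14$ for small $\varepsilon$.

### C.5 The fourth term of the rate

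Let $n<\infty$. If $\delta\ge D$, this term is at most $(nN)^{-1/4}$ and is covered by Section C.1. So let $\delta<D$.

Take $L=(nN)^{1/(2\alpha+2\beta+d)}$ and $\phi=\partial_{\mathbf a}\psi$. Let the $\lambda'_c$ be independent uniform signs. The two priors are given by $\lambda=\lambda'$ and $\lambda=-\lambda'$.

**Separation.** The term $T_0$ has the same law under both priors. It is a sum of $O(L^d)$ independent terms of norm $O(L^{-\beta-d})$. Hence $\mathbb ET_0\to0$ and
$$T_0-\mathbb ET_0=O_P(L^{-\beta-d/2})=o_P(L^{-\delta}),$$
because $\beta+d/2>D>\delta$. By (14), (15) and statement 2,
$$\mu(p,q)=\mu_0+\tfrac1m\mathbb ET_0\pm S+o_P(L^{-\delta}),$$
where $S$ is deterministic and has size $L^{-\delta}$. By (16), the separation is $\gtrsim L^{-\delta}$, which is the fourth term of (1).

**Total variation.** Replace the samples by independent Poisson processes with intensities $100np$ and $100Nq$. By Chebyshev's inequality, each process has fewer points than the original sample with probability at most $0.011$. Otherwise the original sample can be drawn from it. It therefore suffices to bound the total variation distance in the Poisson experiment by $\frac18$.

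Under either prior, the restrictions of the processes to the sets $U^{-1}(u_c+(0,1/L)^d)$ are independent across $c$. Outside these sets the two laws agree.

Fix $c$. Let $a_\pm$ and $b_\pm$ be the densities of the restricted data and generator processes when the respective sign is $\pm1$. Let $\mathsf H^2(a,a')=\int(\sqrt a-\sqrt{a'})^2$. For Poisson processes, $\mathsf H^2$ is at most the same expression for the intensities. So
$$\mathsf H^2(a_+,a_-)\lesssim\varepsilon^2nL^{-2\alpha-d},\qquad \mathsf H^2(b_+,b_-)\lesssim\varepsilon^2NL^{-2\beta-d}.$$

The two mixtures are $m_\pm=\frac12(a_+\otimes b_\pm+a_-\otimes b_\mp)$. They satisfy $m_+\pm m_-=\frac12(a_+\pm a_-)\otimes(b_+\pm b_-)$. Therefore
$$
\mathsf H^2(m_+,m_-)\le\int\frac{(m_+-m_-)^2}{m_++m_-}=\frac12\int\frac{(a_+-a_-)^2}{a_++a_-}\int\frac{(b_+-b_-)^2}{b_++b_-}\le2\,\mathsf H^2(a_+,a_-)\,\mathsf H^2(b_+,b_-).
$$

The squared Hellinger distance is subadditive over products. For the whole experiment it is thus $\lesssim\varepsilon^4nNL^{-2\alpha-2\beta-d}=\varepsilon^4$. For small $\varepsilon$ the total variation distance is at most $\frac18$. This completes the proof of Theorem 3.3. $\square$
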